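\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
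\newtheorem{proposition}{Proposition}
\newtheorem{asump}{Assumption}
\newtheorem{definition}{Definition}

\title{Is One Norm Enough \\ to Connect Pre-training and Pruning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning extracts a small network from a dense one, which is usually trained first at considerable cost.
Wolfe, Liao, Wang, Kim and Kyrillidis \cite{wolfe} bounded the number of gradient descent iterations that suffice before a two-layer network is pruned by greedy forward selection.
Their proof combines a Frank--Wolfe analysis, a bound on the trajectory of every neuron, and an external theory of training convergence.
We give a short, self-contained proof of their theorem, with explicit constants.
Comparing the greedy neuron with a uniformly random one bounds the cost of pruning by a single quantity, the Euclidean norm of the output weights.
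One induction then controls both this norm and the training loss.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A dense neural network often contains a much smaller subnetwork of similar accuracy \cite{lth}, and experiments suggest that such a subnetwork can be found early in training \cite{earlybird}.
Wolfe et al.\ \cite{wolfe} gave a theoretical counterpart of this observation.
They pre-train a two-layer network of width $N$ for $t$ iterations of gradient descent (GD), and then select $k$ neurons greedily.
Their main result (Theorems 2 and 3 of \cite{wolfe}) bounds the loss of the subnetwork by $O(\sqrt N\log k/k)$ plus a term that decays geometrically in $t$.
It is therefore enough to take $t$ proportional to $\log k$.

Their proof has four parts: $i)$ a Frank--Wolfe analysis over the polytope of neuron outputs; $ii)$ bounds on the diameter of this polytope and on the first pruning step; $iii)$ a neuron-by-neuron estimate along the GD trajectory, which these bounds require; and $iv)$ the convergence of GD, which is imported from Song et al.\ \cite{song} and rests there on Hermite expansions and random matrix theory.

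In this paper, we show that \emph{it suffices to control the average neuron rather than the largest one.}
Part $i)$ becomes a single chain of inequalities, and parts $ii)$ and $iii)$ disappear.
We prove part $iv)$ directly, by an induction whose hypothesis already contains the bound that pruning needs.
The tools are the averaging argument of Maurey, Jones and Barron \cite{pisier,jones,barron} and the potential function of Oymak and Soltanolkotabi \cite{oymak}.
Both are reproved here, and Section \ref{sec:related} details what we borrow.

\medskip\noindent
\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $[N]=\{1,\dots,N\}$.

\medskip\noindent
\textbf{The Network.}
The model is that of \cite{wolfe}.
Its weights form one vector $\Th=(\bfb,\bfa_1,\dots,\bfa_N)$, with $\bfb\in\R^N$ and $\bfa_i\in\R^d$.
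The dense network and the subnetwork indexed by a multiset $\calS$ of neurons are
\[
f(\bfx,\Th)=\sum_{i=1}^N b_i\,\sigma_+(\bfa_i^\top\bfx),
\qquad
f_{\calS}(\bfx,\Th)=\frac1{|\calS|}\sum_{i\in\calS}N b_i\,\sigma_+(\bfa_i^\top\bfx).
\]
\begin{asump}
\label{as:net}
(Neural Network) The activation $\sigma_+$ is continuously differentiable, with $|\sigma_+|\le1$ and $|\sigma_+'|\le\delta$ for some $\delta\ge1$.
The initial weights are independent, with $b_{i,0}\sim\mathcal N(0,\omega_b^2)$ and $\bfa_{i,0}\sim\mathcal N(0,\omega_a^2\bfI_d)$, where $\omega_a,\omega_b>0$.
\end{asump}
\noindent
Requiring $\delta\geq 1$ loses nothing, since $\delta$ can be increased.
We do not need the further conditions of \cite{wolfe} on $\sigma_+(0)$, on $\sigma_+''$, on the scaling of $\sigma_+$, or on its Hermite norm.

\medskip\noindent
\textbf{The Data and Pre-training.}
There are $m$ examples $(\bfx_j,y_j)\in\R^d\times\R$, and $\bfy=(y_1,\dots,y_m)$.
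\begin{asump}
\label{as:data}
(Data) We have $\norm{\bfx_j}\le1$ for every $j\in[m]$, and $\norm{\bfy}\le1$.
\end{asump}
\noindent
The loss of a predictor $h$ is $\calL[h]=\frac12\sum_j(h(\bfx_j)-y_j)^2$.
Pre-training updates both layers:
\[
\Th_{t+1}=\Th_t-\eta\nabla_{\Th}\calL[f(\cdot,\Th_t)].
\]
We denote the residual at time $t$ by $\bfr_t=(f(\bfx_j,\Th_t)-y_j)_{j\in[m]}$ and the dense loss by $\calL_t=\frac12\norm{\bfr_t}^2$.

\section{Greedy forward selection}
\label{sec:greedy}
Fix the weights $\Th$.
Over the dataset, neuron $i$ has the feature vector $\bpsi_i=(\sigma_+(\bfa_i^\top\bfx_j))_{j\in[m]}$, of norm at most $\sqrt m$, and the output vector $\bPhi_i=Nb_i\bpsi_i$.
The dense network outputs the mean $\hat\bfy=\frac1N\sum_i\bPhi_i$, and an output vector $\bfz$ has loss $\ell(\bfz)=\frac12\norm{\bfz-\bfy}^2$.

Greedy forward selection, due to Ye et al.\ \cite{ye}, starts from $\bfu_0=\bm 0$ and repeats for $k=1,2,\dots$:
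\begin{align*}
\text{(Choose a neuron):}\quad & i_k\in\operatorname*{arg\,min}_{i\in[N]}\ \ell\Big(\frac{(k-1)\bfu_{k-1}+\bPhi_i}{k}\Big),\\
\text{(Update the average):}\quad & \bfu_k=\frac{(k-1)\bfu_{k-1}+\bPhi_{i_k}}{k}.
\end{align*}
As in \cite{ye,wolfe}, a neuron may be chosen more than once.
The subnetwork after $k$ steps is the multiset $\calS_k=\{i_1,\dots,i_k\}$, and $\calL[f_{\calS_k}(\cdot,\Th)]=\ell(\bfu_k)$.

\section{What does pruning need from pre-training?}
\label{sec:theory}
It needs only a small dense loss and a small value of $\norm{\bfb}$, as the first lemma shows.

\begin{lemma}
\label{lem:prune}
For all weights $\Th$ and all $k\ge1$, greedy forward selection satisfies
\[
\calL[f_{\calS_k}(\cdot,\Th)]\le\calL[f(\cdot,\Th)]+\frac{1+\log k}{2k}\,mN\norm{\bfb}^2 .
\]
\end{lemma}
\begin{proof}
The neuron outputs have variance $V=\frac1N\sum_i\norm{\bPhi_i-\hat\bfy}^2\le\frac1N\sum_i\norm{\bPhi_i}^2\le mN\norm{\bfb}^2$.
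Bounding a minimum by an average, separating mean and variance, and using the convexity of $\ell$, we get
\begin{align*}
\ell(\bfu_k)\le\frac1N\sum_{i=1}^N\ell\Big(\frac{(k-1)\bfu_{k-1}+\bPhi_i}{k}\Big)
&=\ell\Big(\frac{(k-1)\bfu_{k-1}+\hat\bfy}{k}\Big)+\frac{V}{2k^2}\\
&\le\frac{k-1}{k}\,\ell(\bfu_{k-1})+\frac1k\,\ell(\hat\bfy)+\frac{V}{2k^2}.
\end{align*}
After multiplication by $k$, this telescopes to $k\,\ell(\bfu_k)\le k\,\ell(\hat\bfy)+\frac V2\big(1+\frac12+\dots+\frac1k\big)$.
\end{proof}

\subsection{Bounding the Dense Loss and the Output Weights}
We now bound both quantities of Lemma \ref{lem:prune} along the GD trajectory, in terms of the initial features.

\begin{definition}
\label{def:lambda}
Let $\bPsi\in\R^{N\times m}$ have entries $\sigma_+(\bfa_{i,0}^\top\bfx_j)$.
Let $\mu$ and $\nu$ be the minimum and the maximum of $\norm{\bPsi\bfv}$ over unit vectors $\bfv\in\R^m$.
Following \cite{wolfe}, set $\lambda_{\min}=\mu/\sqrt N$ and $\lambda_{\max}=\nu/\sqrt N$.
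\end{definition}
\noindent
Each column of $\bPsi$ has norm at most $\sqrt N$, so $\mu\le\sqrt N$ and $\lambda_{\min}\le1$.

The idea is to measure distances from $\Th^\circ=(\bm0,\bfa_{1,0},\dots,\bfa_{N,0})$, the initial network with its output layer set to zero.
The distance to $\Th^\circ$ bounds $\norm{\bfb}$, and it also bounds the distance from the Jacobian to $\bPsi$.

\begin{lemma}
\label{lem:train}
Suppose that $\mu>0$, that $0<\eta\le1/(3\nu^2)$, and that
\[
R:=\norm{\bfb_0}+\frac5\mu\norm{\bfr_0}\le\frac{\mu}{5\delta\sqrt m}.
\]
Then $\norm{\bfb_t}\le R$ and $\calL_t\le(1-\eta\mu^2/4)^t\calL_0$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\bfJ(\Th)$ be the matrix with columns $\nabla_{\Th}f(\bfx_j,\Th)$, $j\in[m]$.
Then $\bfJ^\circ=\bfJ(\Th^\circ)$ is $\bPsi$ padded with zero rows, and
\begin{align*}
\norm{\bfJ(\Th)-\bfJ^\circ}_F^2
&=\sum_{i,j}\Big[\big(\sigma_+(\bfa_i^\top\bfx_j)-\sigma_+(\bfa_{i,0}^\top\bfx_j)\big)^2+b_i^2\,\sigma_+'(\bfa_i^\top\bfx_j)^2\norm{\bfx_j}^2\Big]\\
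&\le\delta^2m\norm{\Th-\Th^\circ}^2 .
\end{align*}
Hence $\norm{\bfJ(\Th)-\bfJ^\circ}\le\mu/5$ on the closed ball of radius $R$ around $\Th^\circ$.
We prove by induction that
\begin{equation}
\label{eq:potential}
\norm{\Th_t-\Th^\circ}+\frac5\mu\norm{\bfr_t}\le R ,
\end{equation}
which contains the claim $\norm{\bfb_t}\le R$.
At $t=0$, this is an equality.

Assume (\ref{eq:potential}) at time $t$.
Since $\Th_t$ is in the ball, the gradient $\bfg=\bfJ(\Th_t)\bfr_t$ satisfies
\[
\tfrac45\mu\norm{\bfr_t}\le\norm{\bfg}\le\tfrac65\nu\norm{\bfr_t}.
\]
Thus $\eta\norm{\bfg}\le\frac5\mu\norm{\bfr_t}$, and by (\ref{eq:potential}) the whole segment from $\Th_t$ to $\Th_{t+1}$ lies in the ball.
Let $\bar\bfJ$ be the average of $\bfJ$ over this segment, so that $\bfr_{t+1}=\bfr_t-\eta\bar\bfJ^\top\bfg$.
Both $\bar\bfJ$ and $\bfJ(\Th_t)$ are within $\mu/5$ of $\bfJ^\circ$.
Therefore $\|\bar\bfJ\bfr_t-\bfg\|\le\frac25\mu\norm{\bfr_t}\le\frac12\norm{\bfg}$ and $\eta\|\bar\bfJ\|^2\le\eta(\frac65\nu)^2\le\frac12$.
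It follows that
\[
\norm{\bfr_{t+1}}^2=\norm{\bfr_t}^2-2\eta\langle\bar\bfJ\bfr_t,\bfg\rangle+\eta^2\|\bar\bfJ^\top\bfg\|^2\le\norm{\bfr_t}^2-\frac\eta2\norm{\bfg}^2 .
\]
Applying $\norm{\bfg}\ge\frac45\mu\norm{\bfr_t}$ to both factors of $\norm{\bfg}^2$ gives $\calL_{t+1}\le(1-\eta\mu^2/4)\calL_t$.
Applying it to one factor and completing the square gives $\norm{\bfr_{t+1}}\le\norm{\bfr_t}-\frac\mu5\eta\norm{\bfg}$.
So the second term of (\ref{eq:potential}) falls by at least $\eta\norm{\bfg}$, while the first grows by at most $\eta\norm{\bfg}$.
\end{proof}

\subsection{Deriving the Pre-training Threshold}
It remains to check the hypothesis of Lemma \ref{lem:train} at a random initialization.
We use the scale of output weights under which the theorem is proved in \cite{wolfe}, namely\footnote{The statement in \cite{wolfe} says only ``for some $\omega_a,\omega_b>0$''. The scale (\ref{eq:scale}) enters in the proof of Lemma 3 there, where $\omega_b$ is bounded by $m^{-1/2}N^{-3/4}$. Appendix B there assigns this value to $\omega_a$, apparently by an interchange of subscripts.}
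\begin{equation}
\label{eq:scale}
\omega_b\le\beta:=m^{-1/2}N^{-3/4},
\end{equation}
and we allow any $\omega_a$.
Larger values of $\omega_b$, which the argument of \cite{wolfe} does not treat, are covered in Appendix \ref{app:large}.
Because $\lambda_{\min}$, $\lambda_{\max}$ and $\calL_0$ are random, the conditions on them appear inside the probability statement.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:net} and \ref{as:data} and the scale (\ref{eq:scale}) hold.
With probability at least $1-e^{-N/2}-N^{-m/4}$, the following is true.
If $\lambda_{\min}>0$ and
\begin{equation}
\label{eq:hyp}
N\ge(50\delta)^4\,\frac{m^4}{\lambda_{\min}^8}\,\calL_0^2,
\qquad
0<\eta\le\frac1{3N\lambda_{\max}^2},
\end{equation}
then for all $t\ge0$ and $k\ge1$, greedy forward selection applied to $\Th_t$ satisfies
\begin{equation}
\label{eq:main}
\calL[f_{\calS_k}(\cdot,\Th_t)]\le5\sqrt N\,\frac{1+\log k}{k}+\Big(1-\frac14\eta N\lambda_{\min}^2\Big)^t\calL_0 .
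\end{equation}
\end{theorem}
\begin{proof}
We work on the event
\begin{equation}
\label{eq:event}
\norm{\bfb_0}\le2\sqrt N\,\omega_b,\qquad\norm{\bfr_0}\ge N^{-1/4}\omega_b\,\mu .
\end{equation}
The first inequality fails with probability at most $e^{-N}\,\mathbb E\,e^{\norm{\bfb_0}^2/(4\omega_b^2)}=e^{-N}2^{N/2}\le e^{-N/2}$.
For the second, condition on a first layer with $\mu>0$.
In an orthonormal eigenbasis of $\bPsi^\top\bPsi$, the $m$ coordinates of $\bfr_0=\bPsi^\top\bfb_0-\bfy$ are independent Gaussians with standard deviation at least $\omega_b\mu$.
Their densities are at most $1/(2\omega_b\mu)$, so the second inequality fails with probability at most $(N^{-1/4})^m$.

Taking fourth roots in the width condition, and using $50/\sqrt2>35$, gives
\begin{equation}
\label{eq:width}
\frac{\norm{\bfr_0}}{\mu}\le\frac{\mu N^{-3/4}}{35\,\delta m}.
\end{equation}
By (\ref{eq:event}), $\norm{\bfb_0}\le2N^{3/4}\norm{\bfr_0}/\mu$.
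Hence $R\le7N^{3/4}\norm{\bfr_0}/\mu\le\mu/(5\delta m)$, and Lemma \ref{lem:train} applies.
Up to this point, $\omega_b$ was arbitrary.

Now (\ref{eq:scale}) and (\ref{eq:event}) give $\norm{\bfb_0}\le2\beta\sqrt N$, while (\ref{eq:width}) and $\mu\le\sqrt N$ give $5\norm{\bfr_0}/\mu\le\beta\sqrt N$.
Therefore $mN\norm{\bfb_t}^2\le mNR^2\le9mN^2\beta^2=9\sqrt N$.
Substituting this and the bound on $\calL_t$ into Lemma \ref{lem:prune} proves (\ref{eq:main}).
\end{proof}

This is Theorem 2 of \cite{wolfe}, with its constant $C_1$ equal to $\frac14$.
The step size required there is $O\big(1/(\sqrt m(1+\calL_0^{1/2})+N\lambda_{\max}^2)\big)$, which satisfies (\ref{eq:hyp}) when the implied constant is at most $\frac13$.
The threshold, Theorem 3 of \cite{wolfe}, follows at once.

\begin{theorem}
\label{thm:threshold}
On the event and under the conditions of Theorem \ref{thm:main}, we have $\calL[f_{\calS_k}(\cdot,\Th_t)]\le6\sqrt N\,(1+\log k)/k$ whenever
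\[
t\ge\frac{-\log k}{\log\big(1-\frac14\eta N\lambda_{\min}^2\big)} .
\]
\end{theorem}
\begin{proof}
For such $t$, the last term of (\ref{eq:main}) is at most $\calL_0/k$.
The width condition and $\lambda_{\min}\le1$ give $\calL_0\le\sqrt N$.
\end{proof}

With the largest step size in (\ref{eq:hyp}), \emph{any $t\ge12(\lambda_{\max}/\lambda_{\min})^2\log k$ is enough pre-training.}
Theorem 3 of \cite{wolfe} ends by remarking that there is no guarantee below the threshold.
That remark describes the upper bound (\ref{eq:main}), and no converse is proved there.
Appendix \ref{app:large} shows that the threshold is not necessary in general.

\section{Related work}
\label{sec:related}
The theorem is due to Wolfe et al.\ \cite{wolfe}, and we know of no earlier proof other than theirs.
Their treatment of pruning follows the Frank--Wolfe-style analysis of Ye et al.\ \cite{ye}, who introduced the algorithm.
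Ye et al.\ also showed that it can succeed on random weights, when the labels lie inside the convex hull of the neuron outputs.
Appendix \ref{app:large} uses the same mechanism.

Approximating a mean by sampling is Maurey's argument \cite{pisier}.
Its greedy form is due to Jones \cite{jones} and Barron \cite{barron}, and Lee, Bartlett and Williamson \cite{lbw} extended it to targets outside the convex hull.
Bounds of order $(\log k)/k$ for greedy selection with equal weights are also known for kernel discrepancies \cite{riabiz,teymur,pronzato}.
\emph{Lemma \ref{lem:prune} is an instance of this classical method.}
Keeping the variance in place of the diameter is what removes the need to follow individual neurons.
It also avoids $\max_i|b_{i,0}|$, which is of order $\omega_b\sqrt{\log N}$.

The potential in (\ref{eq:potential}) and the use of an averaged Jacobian come from Oymak and Soltanolkotabi \cite{oymak}.
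Their Theorem 2.1 assumes that the Jacobian is Lipschitz or varies by $O(\mu^2/\nu)$.
Lemma \ref{lem:train} is a short variant of their argument: it tolerates a variation of order $\mu$, and centering at $\Th^\circ$ removes the need for $\sigma_+''$.
Obtaining convergence from the last hidden layer's features alone is the approach of Nguyen \cite{nguyen}, who also considers a zero output layer, and of Song et al.\ \cite{song}.
The latter assume that the output weights stay bounded during training, which here is a conclusion.
\emph{Our contribution is to fit these arguments together through one norm}, and to check their hypotheses from the width condition using only (\ref{eq:event}).

\section{Conclusion}
The pre-training threshold of \cite{wolfe} follows from one averaging inequality, one induction, and two elementary Gaussian estimates.
The proof needs fewer conditions on the activation than the original, and it allows a wider range of step sizes.
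The appendix, which the main text does not use, extends the result to every larger scale of the output weights.
We do not know whether an equally short argument applies to deep networks.

\begin{thebibliography}{99}
\bibitem{wolfe} C.~R. Wolfe, F.~Liao, Q.~Wang, J.~L. Kim, and A.~Kyrillidis. How much pre-training is enough to discover a good subnetwork? arXiv:2108.00259; \emph{Transactions on Machine Learning Research}, 2024. Our numbering follows the arXiv version.
\bibitem{lth} J.~Frankle and M.~Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. In \emph{ICLR}, 2019.
\bibitem{earlybird} H.~You et al. Drawing early-bird tickets: Toward more efficient training of deep networks. In \emph{ICLR}, 2020.
\bibitem{song} C.~Song, A.~Ramezani-Kebrya, T.~Pethick, A.~Eftekhari, and V.~Cevher. Subquadratic overparameterization for shallow neural networks. In \emph{NeurIPS}, 2021. arXiv:2111.01875.
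\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{jones} L.~K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics}, 20(1):608--613, 1992.
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.
\bibitem{oymak} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In \emph{ICML}, 2019. arXiv:1812.10004.
\bibitem{ye} M.~Ye, C.~Gong, L.~Nie, D.~Zhou, A.~Klivans, and Q.~Liu. Good subnetworks provably exist: Pruning via greedy forward selection. In \emph{ICML}, 2020. arXiv:2003.01794.
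\bibitem{lbw} W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Transactions on Information Theory}, 42(6):2118--2132, 1996.
\bibitem{riabiz} M.~Riabiz et al. Optimal thinning of MCMC output. \emph{Journal of the Royal Statistical Society, Series B}, 84(4), 2022.
\bibitem{teymur} O.~Teymur, J.~Gorham, M.~Riabiz, and C.~J. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. In \emph{AISTATS}, 2021. arXiv:2010.07064.
\bibitem{pronzato} L.~Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. arXiv:2101.07564, 2021.
\bibitem{nguyen} Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. In \emph{ICML}, 2021. arXiv:2101.09612.
\end{thebibliography}

\appendix
\section{Extension to Larger Output Weights}
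\label{app:large}
This appendix goes beyond the range proved in \cite{wolfe}.
When $\omega_b\ge\beta$, the neurons whose output weights are of size about $\beta$ can fit the labels on their own.
The bounds of Theorems \ref{thm:main} and \ref{thm:threshold} then hold even without the pre-training term.
The price is a constant in the width condition that depends on the desired confidence.

\begin{proposition}
Let Assumptions \ref{as:net} and \ref{as:data} hold, with $\omega_b\ge\beta$, and let $M\ge2$.
With probability at least $1-e^{-N/2}-N^{-m/4}-7/M$, the following is true.
If $\lambda_{\min}>0$ and (\ref{eq:hyp}) holds with $(10M\delta)^8$ in place of $(50\delta)^4$, then
\[
\calL[f_{\calS_k}(\cdot,\Th_t)]\le\frac{5\sqrt N}{k}\qquad\text{for all }t\ge0\text{ and }k\ge1 .
\]
\end{proposition}
\begin{proof}
Condition on a first layer with $\mu>0$.
Write $\bpsi_{i,t}$ and $\bPhi_{i,t}$ for the features and outputs at time $t$, and put $\rho=\norm{\bfr_0}$ and $c=1/(70M^2\delta^2)$.

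\medskip\noindent
\textbf{The event.}
Let $I=\{i:\beta/2\le|b_{i,0}|\le\beta\}$.
Set $s_i=\operatorname{sign}(b_{i,0})$ for $i\in I$, and $s_i=0$ otherwise.
The $s_i$ are independent and symmetric.
Since $\omega_b\geq\beta$, the density of $b_{i,0}$ is at least $1/(5\omega_b)$ on $[-\beta,\beta]$, so $p:=\mathbb E s_i^2\ge\beta/(5\omega_b)$.
Put $\bfG=\bPsi^\top\bPsi$ and $\bfw_i=\bfG^{-1/2}\bpsi_{i,0}$.
Then $\sum_i\bfw_i\bfw_i^\top=\bfI_m$, $\sum_i\norm{\bfw_i}^2=m$ and $\norm{\bfw_i}^2\le m/\mu^2$.
By Markov's inequality, each of the following fails with probability at most $1/M$:
\begin{equation}
\label{eq:markov}
|I|\le MpN,\qquad
\Big\|\sum_is_i\bfw_i\Big\|^2\le Mpm,\qquad
\Big\|\sum_i(s_i^2-p)\bfw_i\bfw_i^\top\Big\|_F^2\le\frac{Mpm^2}{\mu^2}.
\end{equation}
We also require (\ref{eq:event}) and
\begin{equation}
\label{eq:anti}
\sqrt m\,\omega_b\mu\le M\rho,\qquad\norm{\bfy}\le M\rho .
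\end{equation}
If the first inequality fails, at least half of the $m$ Gaussian coordinates in the proof of Theorem \ref{thm:main} are below $\sqrt2\,\omega_b\mu/M$ in absolute value.
By Markov's inequality, this has probability at most $2\sqrt2/M\le3/M$.
If the second fails, the centered Gaussian $\langle\bPsi^\top\bfb_0,\bfy\rangle/\norm{\bfy}^2$ is within $1/M$ of $1$.
This has probability at most $1/M$, since every centered Gaussian density is below $\frac12$ on $[\frac12,\infty)$.

Assume these events and the conditions on $N$ and $\eta$.
The width condition gives $\rho\le c\beta\mu^2/\sqrt m$.
With (\ref{eq:anti}), this yields $m/\mu\le Mc\beta/\omega_b\le p/(14M)$.
In particular, $\mu\ge1$ and $m\sqrt{Mp}/\mu\le p/4$.

\medskip\noindent
\textbf{A neuron for every direction.}
Fix a unit vector $\bfv\in\R^m$, and let $z_i=s_i\inner{\bpsi_{i,0}}{\bfv}=s_i\langle\bfw_i,\bfG^{1/2}\bfv\rangle$.
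We have $|z_i|\le\sqrt m$ and $h:=\|\bfG^{1/2}\bfv\|\ge\mu$.
By (\ref{eq:markov}),
\[
\sqrt m\sum_i(|z_i|+z_i)\ge\sum_iz_i^2-\sqrt m\,\Big|\sum_iz_i\Big|\ge\frac{3p}4h^2-\frac p4\mu h\ge\frac p2\mu^2 .
\]
At most $MpN$ terms on the left are nonzero, so some $i\in I$ has $z_i\ge\gamma:=\mu^2/(4MN\sqrt m)$.

\medskip\noindent
\textbf{This neuron barely moves.}
As noted in the proof of Theorem \ref{thm:main}, Lemma \ref{lem:train} applies for any $\omega_b$.
It gives $\norm{\bfr_t}\le(1-\eta\mu^2/8)^t\rho$, so $T:=\eta\sum_{t\geq 0}\norm{\bfr_t}\le8\rho/\mu^2\le8c\beta/\sqrt m$.
The gradients of the loss with respect to $b_i$ and $\bfa_i$ have norms at most $\sqrt m\norm{\bfr_t}$ and $\delta\sqrt m\,|b_{i,t}|\norm{\bfr_t}$.
Hence, for all $t$, we have $|b_{i,t}-b_{i,0}|\le\sqrt m\,T\le\beta/4$, so that $\beta/4\le s_ib_{i,t}\le2\beta$, and
\[
\norm{\bpsi_{i,t}-\bpsi_{i,0}}\le\delta\sqrt m\norm{\bfa_{i,t}-\bfa_{i,0}}\le2\delta^2m\beta T\le\frac{16c\delta^2}{\sqrt m\,N^{3/2}}\le\frac\gamma2 .
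\]
Consequently, $\norm{\bPhi_{i,t}-\bfy}\le2N\beta\sqrt m+1\le3N^{1/4}$, and
\[
\inner{\bPhi_{i,t}}{\bfv}\ge N\cdot\frac\beta4\cdot\frac\gamma2=\frac{\beta\mu^2}{32M\sqrt m}\ge\frac{\rho}{32Mc}\ge M\rho\ge\inner{\bfy}{\bfv}.
\]

\medskip\noindent
\textbf{Greedy selection.}
Fix $t$, and let $\bfe_k=k(\bfu_k-\bfy)$.
At step $k$, take a unit vector $\bfv$ with $\bfe_{k-1}=-\norm{\bfe_{k-1}}\bfv$.
The neuron $i$ found above satisfies $\inner{\bfe_{k-1}}{\bPhi_{i,t}-\bfy}\le0$.
The greedy choice is at least as good, so
\[
\norm{\bfe_k}^2\le\norm{\bfe_{k-1}+\bPhi_{i,t}-\bfy}^2\le\norm{\bfe_{k-1}}^2+9\sqrt N .
\]
Since $\bfe_0=\bm 0$, we conclude that $\ell(\bfu_k)=\norm{\bfe_k}^2/(2k^2)\le9\sqrt N/(2k)$.
\end{proof}

\end{document}
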